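# A Stein phenomenon for individualized treatment rules in normal linear models with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment rules are often estimated by fitting a linear model and choosing the treatment with the best fitted response. For a fixed full-rank design with normal errors, the least squares rule is admissible in every dimension. We show that this can fail in a strong sense when the design is random. Suppose that the model is correct, that there are at least four treatment effect coefficients, and that their information matrix has a nondegenerate orthogonally invariant law, possibly after conditioning and rescaling. Then a ridge estimator with a data-dependent penalty yields a stochastically larger Value than least squares at every parameter value. The same estimator does so for every patient, every target population and every constraint on the allocation. The design condition holds in the usual two-arm interaction model with three or more continuous covariates, provided their distribution is known, and has a density bounded below, on some ball. For normal features with known covariance and a known lower bound on the noise level, we give an explicit penalty. It retains a positive fraction of the attainable gain in a limit where least squares retains none. Under a moment condition, dimension four is sharp among procedures that ignore the main effects.

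## 1. Introduction

An individualized treatment rule (ITR) assigns a treatment to each patient on the basis of pretreatment variables. Its Value is the mean response that results. Qian and Murphy [18] estimate an ITR by penalized least squares and bound its loss in Value. In Section S.1 of their supplement they argue that penalization helps even against ordinary least squares (OLS) fitted to exactly the right model. Their evidence is a simulation at one coefficient vector. An investigator does not know the coefficient vector, so we ask whether a penalty can raise the Value *whatever the coefficients are*.

There are good reasons to expect that it cannot. The James–Stein estimator [13] multiplies the coefficients by a scalar, and a positive scalar changes no decision. Plug-in rules are asymptotically optimal [10] in the treatment choice framework of Manski [14]. Most directly, Basu, Nguyen and Sun [2] prove that when a linear objective is estimated by a normal sample mean and optimized over a compact set, the plug-in decision is admissible in every dimension.

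In a trial, however, the covariance of the OLS estimator is itself random. We show that this changes the answer. All results concern a correct linear model with homoscedastic normal errors.

- With at least four treatment effect coefficients, and under an invariance condition on the design, one ridge estimator improves on OLS in *every* decision problem whose payoff is linear in those coefficients. The improvement is in the stochastic order, in finite samples and at every nonzero coefficient vector, with the error variance unknown (Theorem 4.1).
- The condition can be met in the model $(1,X,A,XA)$ with three or more covariates whose law is known, and has a density bounded below, on a ball (Corollary 4.1). This includes the simulation design of [18, Section S.1].
- For standard normal features and a known lower bound on the error variance, an explicit penalty works, and its gain can be large (Theorem 4.2 and Corollary 4.3).
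- With two treatments and at most three treatment effect coefficients, and under a moment condition, no procedure that ignores the main effects improves on the mean Value of OLS, even for a single population (Theorem 4.3).

That a random design can destroy admissibility is Brown's ancillarity paradox [5], which concerns squared error for an intercept. Related results treat regression coefficients [1], an average treatment effect [19] and estimated confidence [20]. Admissibility of invariant tests with random covariates is studied in [16]. Ridge regression [11] has adaptive versions that dominate OLS in quadratic loss [6]. Hwang [12] obtains stochastically smaller Euclidean error under multivariate $t$ errors. None of these comparisons implies that the decisions based on a coefficient vector improve. Gupta and Kallus [9] obtain gains from shrinkage when many small decision problems are pooled, whereas here each single decision improves. We know of no earlier estimator that beats least squares in all linear decision problems at once. The proof rests on an exact formula for the change in the law of the angle between the estimator and the true coefficient vector along the ridge path.

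Section 2 sets up the problem and Section 3 reduces it to a comparison of angles. Section 4 contains the main results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Individualized treatment rules

We observe pretreatment variables $X_i$, a treatment $A_i$ from a finite set $\mathcal A$, and a response $R_i$, for $i=1,\dots,n$. Large responses are preferred. We call $(X_i,A_i)_{i\le n}$ the design, and assume throughout that

$$R_i=\Phi^{(1)}(X_i)\beta+\Phi^{(2)}(X_i,A_i)\theta+\varepsilon_i .\tag{2.1}$$

Here $\Phi^{(1)}$ and $\Phi^{(2)}$ are known row vectors with $J$ entries in total, and $\theta\in\mathbb R^k$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design. The first term is the main effect and the second is the treatment effect.

Let $\mathrm{RSS}(z)$ be the residual sum of squares at $\theta=z$, minimized over $\beta$. Let $\hat\theta$ be the OLS estimator. When the design has full rank $J<n$,

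$$\mathrm{RSS}(z)=\mathrm{RSS}(\hat\theta)+(z-\hat\theta)^TS(z-\hat\theta)$$

for a positive definite information matrix $S$ that depends only on the design. Given the design, $\hat\theta\sim N(\theta,\sigma^2S^{-1})$, independently of $\hat\sigma^2=\mathrm{RSS}(\hat\theta)/(n-J)$. For rank-deficient designs, $\hat\theta$ may be defined by any convention.

The Value of an ITR $d$ in a target population $\mu$ is

$$V_\mu(d)=E_\mu[\Phi^{(1)}(X)]\beta+E_\mu[\Phi^{(2)}(X,d(X))]\theta,$$

where the basis functions are assumed $\mu$-integrable. Only the second term depends on $d$, and it is linear in $\theta$.

A *linear decision problem* is a nonempty compact set $Y\subset\mathbb R^k$ with a measurable choice $y(z)\in\arg\max_{y\in Y}y^Tz$. Acting on the estimate $z$ gives the payoff $\theta^Ty(z)$. There are three main examples.

1. *One patient.* Take $Y=\{\Phi^{(2)}(x,a)^T:a\in\mathcal A\}$.
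2. *One population.* Take the closure of $\{E_\mu\Phi^{(2)}(X,d(X))^T\}$ over all ITRs $d$. Up to a constant, the payoff is the Value of the plug-in rule $d_z(x)\in\arg\max_a\Phi^{(2)}(x,a)z$.
3. *Constrained allocation.* Restrict $d$ in the second example, say by a budget or to rules that use few variables, and maximize the fitted Value under that restriction.

**Definition 2.1.** An estimator $\tilde\theta$ *dominates* $\hat\theta$ at a parameter value if, in every linear decision problem,

- $\theta^Ty(\tilde\theta)$ is stochastically at least as large as $\theta^Ty(\hat\theta)$, and
- its mean is strictly larger unless $\theta^Ty$ is constant on $Y$.

With two treatments, domination implies that every patient for whom the treatments differ is strictly more likely to receive the better one. It also implies that no quantile of the Value decreases in any population.

## 3. Relating the Value to the angle of the estimator

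For $z,\theta\ne0$, write $c(z)=\theta^Tz/(|\theta||z|)$ for the cosine of the angle between them.

**Theorem 3.1.** *Let $k\ge2$ and $\theta\neq0$. Suppose that $\hat\theta$ and $\tilde\theta$ have densities, and that their laws are invariant under the orthogonal maps that fix $\theta$. If*

$$P(c(\tilde\theta)>c)>P(c(\hat\theta)>c)\quad\text{for all }c\in(-1,1),\tag{3.1}$$

*then $\tilde\theta$ dominates $\hat\theta$.*

The proof is in Appendix A.1.

**Remarks.**

(1) The proof couples the estimators so that $\tilde\theta$ points in the direction of $\hat\theta+\tau\theta$ with $\tau\ge0$. For decision making, it is as if a multiple of the unknown truth had been added to the OLS estimate.

(2) Domination is preserved by invertible linear changes of the parameter. It is also preserved by mixing, and the mixture may include, with probability less than one, cases in which the two payoffs agree.

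## 4. Estimation via ridge-penalized least squares

For a positive definite matrix $M$ and $\lambda\ge0$, put

$$\hat\theta_\lambda=\arg\min_z\{\mathrm{RSS}(z)+\lambda z^TMz\}.\tag{4.1}$$

Given $t>0$, $\kappa\ge1$ and $\sigma_0>0$, let $\Lambda$ solve

$$\lambda\big(\sigma_0^2+\hat\theta_\lambda^TM\hat\theta_\lambda\big)+\kappa\big[\mathrm{RSS}(\hat\theta_\lambda)-\mathrm{RSS}(\hat\theta)\big]=t\sigma_0^2,\tag{4.2}$$

and set $\tilde\theta=\hat\theta_\Lambda$. Both the minimum in (4.1) and $\mathrm{RSS}(\hat\theta_\lambda)$ are nondecreasing in $\lambda$. The left side of (4.2) therefore increases continuously and strictly from zero. Hence $\Lambda$ is unique, lies in $(0,t]$, and can be found by bisection. Equation (4.2) is a variant of the empirical Bayes moment equation for the ridge parameter in [7].

### 4.1. Performance guarantee for the ridge rule

The law of a random matrix $S$ is *orthogonally invariant* if $OSO^T$ has the same law for every orthogonal $O$.

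**Theorem 4.1.** *For each $k\ge4$ there is a constant $c_k>0$ with the following property. Let the matrix $M$ and an event $\mathcal E$ of positive probability be determined by the design and, possibly, independent randomization. Assume that:*

1. *on $\mathcal E$ the design has full rank $J<n$;*
2. *given $\mathcal E$ and $M$, the matrix $S_M=M^{-1/2}SM^{-1/2}$ has an orthogonally invariant law and is almost surely not a multiple of the identity.*

*On $\mathcal E$, define $\tilde\theta$ by (4.1) and (4.2) with*

$$\kappa=1,\qquad\sigma_0=\hat\sigma,\qquad t=c_k\min\{1,\lambda_{\min}(S_M)\}.$$

*Off $\mathcal E$, put $\tilde\theta=\hat\theta$. Then $\tilde\theta$ dominates $\hat\theta$ for all $\beta$, all $\theta\ne0$ and all $\sigma>0$.*

The proof is in Appendices A.2 and A.3. No moment condition on $S$ is needed.

Assumption 2 does not require the covariates to have any symmetry. Consider the standard two-arm model

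$$\mathcal A=\{-1,1\},\qquad \Phi^{(1)}=(1,X),\qquad\Phi^{(2)}=(A,XA),\tag{4.3}$$

where the $X_i$ are i.i.d. row vectors in $\mathbb R^p$. In this model we always assume that $n\ge2p+3$ and that the assignment vector has a known law and is independent of the covariates. We also assume that, with positive probability, each arm receives at least $p+1$ patients.

**Corollary 4.1.** *Assume (4.3) with $p\ge3$. Suppose that for some open ball $\mathcal B$ of positive probability, the law of $X$ given $X\in\mathcal B$ is known and has a density bounded away from zero on $\mathcal B$. Then there are $M$ and $\mathcal E$ for which the estimator of Theorem 4.1 dominates OLS for all $\beta$, $\theta\ne0$ and $\sigma>0$.*

For normal covariates, the next result requires no knowledge of their parameters.

**Corollary 4.2.** *Assume (4.3) with $p\ge4$ and $X$ normal, with unknown mean and unknown nonsingular covariance. Treat the coefficient of $A$ as part of $\beta$, so that $\theta$ consists of the $p$ interaction coefficients. Let $M$ be the pooled within-arm sum of squares matrix of $X$. Let $\mathcal E$ be the event that each arm has at least $p+1$ patients. Then the estimator of Theorem 4.1 dominates OLS for all $\beta$, $\theta\ne0$ and $\sigma>0$.*

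**Remarks.**

(1) In [18, Section S.1] the correct model has eleven uniform covariates, and $n$ is 30, 50 or 80. Corollary 4.1 applies to all three sample sizes. So the OLS rule in that experiment can be improved at every nonzero $\theta$ by a single procedure.

(2) Corollary 4.2 covers the problem of choosing whom to treat when the treated fraction is fixed. The coefficient of $A$ then contributes the same amount to every feasible rule.

(3) The proof of Corollary 4.1 applies to any basis with $k\ge4$ and any number of treatments, under one condition. The law of $S$, restricted to designs of full rank $J<n$, must be known and must dominate a multiple of Lebesgue measure on an open set of symmetric matrices.

(4) The event $\mathcal E$ in Corollary 4.1 may be rare, and $c_k$ may be small. These results therefore do not quantify the gain. The next subsection does so for normal features.

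### 4.2. An explicit penalty and the size of the gain

**Theorem 4.2.** *Let $k\ge4$, and suppose that $S$ has the Wishart law $W_k(m,I)$ with $m\ge k+1$. Fix $\sigma_0>0$. Define $\tilde\theta$ by (4.1) and (4.2) with*

$$M=I,\qquad t=\frac{k-3}{3},\qquad\kappa=\frac mt .$$

*Then $\tilde\theta$ dominates $\hat\theta$ for all $\beta$, $\theta\ne0$ and $\sigma\ge\sigma_0$.*

The Wishart assumption holds with $m=n-1$ if $\Phi^{(1)}=1$ and the vectors $\Phi^{(2)}(X_i,A_i)$ are i.i.d. normal with identity covariance. A known covariance reduces to this case by a linear change of the parameter.

For example, let $\Phi^{(1)}=1$ and $\Phi^{(2)}=XA$, where $X\sim N(0,I_k)$ and $A$ is an independent fair sign. In the trial population,

$$V(d_z)=\beta+\sqrt{2/\pi}\,|\theta|\,c(z).$$

Thus $c(z)$ is the fraction that $d_z$ achieves of the largest possible gain over random assignment.

Let $F_\gamma$ be the Marchenko–Pastur law with ratio $\gamma$ and mean one. For $\rho,\xi>0$ define

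$$a_1(\xi)=\int\frac{s\,dF_\gamma(s)}{s+\xi},\quad a_2(\xi)=\int\frac{s(\rho^2s+\gamma)}{(s+\xi)^2}dF_\gamma(s),\quad a_3(\xi)=\int\frac{\rho^2s+\gamma}{(s+\xi)^2}dF_\gamma(s).$$

**Corollary 4.3.** *In this example let $\sigma=\sigma_0=1$, $|\theta|=\rho>0$ and $n\ge k+2$. Let $n\to\infty$ with $k/n\to\gamma\in(0,1]$. Then, in probability,*

$$c(\hat\theta)\to\Big(\frac{(1-\gamma)\rho^2}{(1-\gamma)\rho^2+\gamma}\Big)^{1/2},\qquad c(\tilde\theta)\to\frac{\rho\,a_1(\xi_*)}{\sqrt{a_2(\xi_*)}}>0,$$

*where $\xi_*$ is the unique positive solution of $\xi(1+a_2(\xi))+3\xi^2a_3(\xi)/\gamma=\gamma/3$.*

At $\gamma=1$, the OLS rule is asymptotically no better than a coin toss. For $\gamma=\rho=1$, numerical solution gives $\xi_*\approx0.022$, and the ridge rule achieves about 45% of the attainable gain. By Theorem 4.2, this costs nothing at any other value of $\theta$ or for any patient.

### 4.3. When least squares cannot be improved

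A procedure *ignores the main effects* if its output is unchanged when $\Phi^{(1)}(X_i)b$ is added to every $R_i$, for any $b$. On full-rank designs, OLS and all the estimators above have this property. Procedures may be randomized, and their rules need not be linear. A procedure is *admissible* in a class if no member has mean payoff at least as large for all $(\beta,\theta)$ and larger for some.

**Theorem 4.3.** *Fix $\sigma>0$.*

*(a) For a fixed design of full rank, the OLS decision is admissible among all procedures, in every linear decision problem and every dimension.*

*(b) Let $\mathcal A=\{-1,1\}$, $\Phi^{(2)}(X,A)=A\phi(X)^T$ and $k\le3$. Suppose that the design has full rank almost surely and that $E\|S^{-1}\|^2<\infty$. Then, for every target population $\mu$, the OLS rule is admissible for $V_\mu$ among procedures that ignore the main effects.*

Part (a) is essentially the result of [2] and is included for comparison.

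**Corollary 4.4.** *Assume (4.3) with $p\ge1$. Let $X$ have a known bounded density with bounded support, bounded away from zero on some ball. Suppose that each arm always has at least $5(p+1)$ patients. Among procedures that ignore the main effects, the OLS rule is admissible for the Value in the trial population if and only if $p\le2$.*

## 5. Discussion

Under the conditions of Section 4, overfitting lowers the Value of the least squares rule at every coefficient vector, not only at those with small entries. The remedy also differs from the usual Stein effect. That effect lowers a total loss while allowing individual components to suffer. Here, on average over the trial, no patient's decision gets worse.

The results have several limits. They use a correct model with normal errors. They also use information about the covariate distribution, either its local form or its membership in the normal family. The penalty is quadratic, and we do not know whether an $l_1$ penalty, or any estimator that selects variables, can dominate in the sense of Definition 2.1. Trials with three or more arms and separate slopes in each arm are not covered by Corollary 4.1, because their information matrices satisfy algebraic constraints. Finally, Theorem 4.3(b) says nothing about procedures that exploit the fitted main effects.

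## Appendix

We use the following standard fact [17, Theorem 3.2.10]. Partition a $W_q(N,I)$ matrix, with $N\geq q$, so that it has a diagonal block $W$ of order $q'$. Then $W\sim W_{q'}(N,I)$. Given $W$, the columns of the adjacent $q'\times(q-q')$ block are independent $N(0,W)$ vectors. The Schur complement of $W$ is independent of these two blocks and has law $W_{q-q'}(N-q',I)$.

### A.1. Proof of Theorem 3.1

The support function of $Y$ is convex, and so it is differentiable almost everywhere. Hence the maximizer $y(z)$ is unique for almost every $z$. Both estimators have densities, so we may assume that $y(z)$ depends only on $z/|z|$.

Let $z'=z+\tau\theta$ with $\tau>0$. By optimality,

$$[y(z')-y(z)]^Tz'\ge0\ge[y(z')-y(z)]^Tz .$$

Subtracting gives $\theta^Ty(z')\ge\theta^Ty(z)$. It follows that, for each unit vector $\nu\perp\theta$, the function

$$G(c,\nu)=\theta^Ty\big(c\,\theta/|\theta|+\sqrt{1-c^2}\,\nu\big)$$

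is nondecreasing in $c\in(-1,1)$.

By invariance, the direction of each estimator is described by its cosine and an independent uniform $\nu$. Use the same $\nu$ for both estimators, and couple the cosines by their quantiles. Then (3.1) gives the stochastic ordering of the payoffs.

Put $\bar G(c)=E_\nu G(c,\nu)$. Since $Y$ is bounded, $\bar G(c)$ tends to $\max_Y\theta^Ty$ as $c\to1$ and to $\min_Y\theta^Ty$ as $c\to-1$. The cosines have no atoms, so the difference of the mean payoffs is

$$\int_{(-1,1)}\big[P(c(\tilde\theta)>c)-P(c(\hat\theta)>c)\big]\,d\bar G(c).$$

This is positive whenever the two limits differ. ∎

### A.2. The change in the angle along the ridge path

By rescaling, take $\sigma=1$ and $M=I$, and write $\varsigma=\sigma_0^2/\sigma^2$. In this section:

- $t>0$ and $\kappa\ge1$ are constants, and $\theta\neq0$;
- $S$ has an orthogonally invariant law, $\Omega=S^{-1}$, and $\hat\theta\mid S\sim N(\theta,\Omega)$;
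- $\varsigma$ is positive and independent of $(S,\hat\theta)$.

The normal equations give

$$\hat\theta=(I+\lambda\Omega)\hat\theta_\lambda,\qquad \mathrm{RSS}(\hat\theta_\lambda)-\mathrm{RSS}(\hat\theta)=\lambda^2\hat\theta_\lambda^T\Omega\hat\theta_\lambda .$$

For $r,v>0$, let $\ell=\ell(r,v)$ be the positive root of

$$\ell(\varsigma+r^2)+\kappa\ell^2r^2v=t\varsigma.\tag{A.1}$$

Suppose $\hat\theta_\lambda=r\omega$ with $|\omega|=1$. Since the left side of (4.2) is strictly increasing,

$$\lambda<\Lambda\iff\lambda<\ell(r,\omega^T\Omega\omega).\tag{A.2}$$

For $0\le\lambda\le\ell$, equation (A.1) yields

$$\lambda\le\frac{t\varsigma}{\varsigma+r^2},\qquad\lambda r\le t\min\Big\{\frac\varsigma r,\sqrt\varsigma\Big\},\qquad\lambda^2r^2v\le\frac{t\varsigma}{\kappa}.\tag{A.3}$$

With $Q=\kappa\ell^2r^2v\le t\varsigma$, implicit differentiation gives

$$-\frac{\partial\log\ell}{\partial\log r}=\frac{2\varsigma(t-\ell)}{t\varsigma+Q}\in\Big[0,2\Big(1-\frac\ell t\Big)\Big],\qquad-\frac{\partial\log\ell}{\partial\log v}=\frac{Q}{t\varsigma+Q}\in\Big[0,\frac12\Big].\tag{A.4}$$

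Fix a unit vector $\omega$ that is not parallel to $\theta$. Here and in Appendices A.3 and A.5 we use the notation

$$\alpha=\theta^T\omega,\quad u=\theta-\alpha\omega,\quad x=r-\alpha,\quad e=r\omega-\theta=x\omega-u,\quad v=\omega^T\Omega\omega .$$

Writing adj for the adjugate, define

$$j(r)=r^{k-1}E\Big[(\det S)^{-1/2}\int_0^{\ell(r,v)}\big(-u^T\mathrm{adj}(S+\lambda I)\omega\big)\exp\Big(-\frac{e^TSe}{2}-\lambda rx-\frac{\lambda^2r^2v}{2}\Big)d\lambda\Big].\tag{A.5}$$

This measures the probability that the ridge path carries toward $\theta$ across the point $r\omega$.

**Lemma A.1.** *Suppose $E[(\det S)^{-1/2}(1+\|S\|)^{k-1}]<\infty$. Suppose also that, for every such $\omega$,*

*(i) $j(r)>0$ for all $r>\max\{\alpha,0\}$;*

*(ii) $\int_0^{2\alpha}j(r)\,dr\ge0$ if $\alpha>0$.*

*Then $\tilde\theta$ dominates $\hat\theta$.*

**Proof.** Given $(S,\varsigma)$, we have $\hat\theta=(I+\ell\Omega)\tilde\theta$, where $\ell$ is a smooth function of $\tilde\theta\neq0$. Smooth maps send null sets to null sets, so $\tilde\theta$ has a density. Both estimators are orthogonally equivariant, which gives the invariance required in Theorem 3.1. It remains to prove (3.1).

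We have $d\hat\theta_\lambda/d\lambda=-(S+\lambda I)^{-1}\hat\theta_\lambda$. Hence, at $\hat\theta_\lambda=r\omega$,

$$\frac{d}{d\lambda}c(\hat\theta_\lambda)=-\frac{u^T(S+\lambda I)^{-1}\omega}{|\theta|}.$$

The integral of the absolute value of this derivative over $(0,t)$ is at most $\log(1+t/\lambda_{\min}(S))$. That quantity is integrable, because $\lambda_{\min}(S)^{-1}\le\|S\|^{k-1}/\det S$.

Given $S$, the density of $\hat\theta_\lambda$ at $r\omega$ is

$$(2\pi)^{-k/2}(\det S)^{-1/2}\det(S+\lambda I)\exp\Big(-\frac{e^TSe}2-\lambda rx-\frac{\lambda^2r^2v}2\Big).$$

Let $h$ be nondecreasing and continuously differentiable on $[-1,1]$. Integrate the derivative of $h(c(\hat\theta_\lambda))$ over $0<\lambda<\Lambda$. By (A.2), Fubini's theorem and polar coordinates,

$$Eh(c(\tilde\theta))-Eh(c(\hat\theta))=\frac{(2\pi)^{-k/2}}{|\theta|}\int_{|\omega|=1}h'(c(\omega))\int_0^\infty j(r)\,dr\,d\omega.\tag{A.6}$$

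By (i) and (ii), the inner integral is at least $\int_{2|\theta|}^{3|\theta|}j(r)\,dr>0$. By invariance, this lower bound depends on $\omega$ only through $c(\omega)$. It is continuous by dominated convergence, since the exponent in (A.5) is nonpositive.

The left side of (A.6) equals

$$\int h'(c)\,[P(c(\tilde\theta)>c)-P(c(\hat\theta)>c)]\,dc,$$

and the bracket is continuous. Letting $h'$ approach a point mass at any $c\in(-1,1)$ gives (3.1). ∎

To evaluate $j$, write $S$ in blocks with respect to $\omega$ and $\omega^\perp$. Call the corner entry $S_{\omega\omega}$, the off-diagonal column $b$ and the remaining block $W$. Block inversion and direct expansion give

$$-u^T\mathrm{adj}(S+\lambda I)\omega=u^T\mathrm{adj}(W+\lambda I)b,\qquad e^TSe=x^2S_{\omega\omega}-2x\,b^Tu+u^TWu.\tag{A.7}$$

### A.3. Proof of Theorem 4.1

Condition on $\mathcal E$, on $M$ and on the eigenvalues of $S_M$, and reparametrize so that $M=I$. By Remark (2) of Section 3, it suffices to prove domination conditionally.

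Now $S$ is a fixed nonscalar matrix conjugated by a Haar orthogonal matrix. Write $d=\lambda_{\min}(S)$. Then $t=c_k\min\{1,d\}$ is a constant, and

$$t\le c_k,\qquad t/d\le c_k,\qquad t^2\le c_k^2d .$$

Also $\varsigma\sim\chi^2_{n-J}/(n-J)$. The moment condition of Lemma A.1 is trivial, and we verify (i) and (ii).

Below, $C$ and the constants implicit in $\asymp$ depend only on $k$. In particular they do not depend on $c_k$, which we take to be at most $1/10$ and decrease as needed.

*Step 1: the sign of $j$.* By invariance under the orthogonal maps that fix $\omega$, we may replace $u$ in (A.7) by an independent vector $U$ that is uniform on the sphere of radius $|u|$ in $\omega^\perp$. Put

$$K(x,\lambda)=E_U\Big[U^T\mathrm{adj}(W+\lambda I)b\;\exp\Big(-\frac{x^2S_{\omega\omega}}2+x\,b^TU-\frac{U^TWU}2\Big)\Big].$$

Use an eigenbasis of $W$, whose eigenvalues satisfy $w_i\ge d$. Averaging over the signs of the coordinates of $U$ gives

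$$K(x,\lambda)=e^{-x^2S_{\omega\omega}/2}\sum_i\Big[\prod_{l\ne i}(w_l+\lambda)\Big]E_U\Big[b_iU_i\sinh(xb_iU_i)\prod_{l\ne i}\cosh(xb_lU_l)\,e^{-U^TWU/2}\Big].$$

Thus $K$ is odd in $x$. For $x>0$ and $0\le\lambda\le t$,

$$0\le K(x,0)\le K(x,\lambda)\le2^kK(x,0),\qquad0\le\lambda\,\partial_\lambda K\le kc_kK.\tag{A.8}$$

*Step 2: the mean of $K(x,0)$.* In a fixed orthonormal basis, let $G=\exp(-\rho^2S_{11}/2)$ with $\rho>0$. The expectation $E[\Omega_{12}G]$ is unchanged when the first two basis vectors are rotated. Differentiating in the angle of rotation gives

$$E[(\Omega_{11}-\Omega_{22})G]=-\rho^2E[\Omega_{12}S_{12}G].$$

Since $\sum_{i\ge2}\Omega_{1i}S_{1i}=1-\Omega_{11}S_{11}$, the right side equals $\rho^2F(\rho)$, where

$$F(\rho)=\frac1{k-1}E\big[(\Omega_{11}S_{11}-1)\exp(-\rho^2S_{11}/2)\big].$$

By the Cauchy–Schwarz inequality, $\Omega_{11}S_{11}\ge1$. The inequality is almost surely strict because $S$ is nonscalar, so $F>0$.

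By invariance, $E[\Omega\exp(-e^TSe/2)]$ equals $F(|e|)\,ee^T$ plus a multiple of the identity. Since $u^T\omega=0$, $u^Te=-|u|^2$ and $e^T\omega=x$, we obtain

$$EK(x,0)=xf(x),\qquad f(x)=(\det S)\,|u|^2F\big(\sqrt{x^2+|u|^2}\big)>0.\tag{A.9}$$

Because $S_{11}\ge d$, the function $f(x)\exp(dx^2/2)$ is nonincreasing for $x>0$.

*Step 3: growth in $r$.* Treat $r>0$ and $x>0$ as separate variables for the moment, and put

$$N(r,x)=r^{k-1}E\int_0^{\ell(r,v)}K(x,\lambda)\exp(-\lambda^2r^2v/2)\,d\lambda .$$

Let $E_{r,x}$ denote expectation under the probability measure on $(S,\varsigma,\lambda)$ obtained by normalizing this integrand. For $x=r-\alpha\neq0$,

$$(\det S)^{1/2}j(r)=\operatorname{sign}(x)\,N(r,|x|)\,E_{r,|x|}\exp(-\lambda rx).\tag{A.10}$$

Since $\ell v\le t/d\le1$, equation (A.1) gives

$$\frac{t\varsigma}{2(\varsigma+r^2)}\le\ell\le\frac{t\varsigma}{\varsigma+r^2}\le\frac{t(1+\varsigma)}{1+r^2}.$$

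Uniformly in $n-J\ge1$, the probability $P(1\le\varsigma\le2)$ is bounded away from zero, and $E\exp(\varsigma/4)\le\sqrt2$. Combining these facts with (A.3), (A.8) and (A.9), we get

$$N(r,x)\asymp\frac{t\,r^{k-1}}{1+r^2}\,xf(x).\tag{A.11}$$

Together with (A.10), this proves (i).

The same bounds show that the law of $\varsigma$ under $E_{r,x}$ has density at most $C(1+\varsigma)$ with respect to its original law. Therefore

$$E_{r,x}\exp(\varsigma/5)\le C.\tag{A.12}$$

Substitute $\lambda=\tau\ell$ with $0<\tau<1$ in $N$, and differentiate under the integral. This is justified because the logarithmic derivative of the integrand with respect to $\log r$ is bounded by $C(1+\varsigma)$. By (A.3), (A.4) and (A.8),

$$\frac{\partial\log N}{\partial\log r}\ge(k-1)-2(1+kc_k)-tE_{r,x}\varsigma\ge k-3-Cc_k\ge\frac12 .$$

This is the step that requires $k\ge4$. It follows that, for $0<x<\alpha$,

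$$\frac{N(\alpha-x,x)}{N(\alpha+x,x)}\le\Big(\frac{\alpha-x}{\alpha+x}\Big)^{1/2}\le\exp(-x/\alpha).\tag{A.13}$$

*Step 4: pairing $r=\alpha-x$ with $r=\alpha+x$.* Let $\alpha>0$. From (A.3), (A.12) and Jensen's inequality,

$$\begin{aligned}
E_{r,x}\exp(-\lambda rx)&\ge\exp(-Ctx/r),\\
E_{r,x}\exp(\lambda rx)&\le\exp(Ctx/r)\quad\text{if }x\le r,\\
E_{r,x}\exp(\lambda rx)&\le\exp(Ctx+Ct^2x^2)\quad\text{for all }x>0 .
\end{aligned}$$

For the last bound when $tx>1$, use $tx\sqrt\varsigma\le\varsigma/5+5t^2x^2/4$. With (A.10) and (A.13), and for small $c_k$, these bounds give

$$\frac{|j(\alpha-x)|}{j(\alpha+x)}\le\begin{cases}\exp(-x/(2\alpha)),&0<x\le\alpha/2,\\[2pt] \exp\big(-\tfrac14+Ct\alpha+Ct^2\alpha^2\big),&\alpha/2<x<\alpha.\end{cases}\tag{A.14}$$

There is $c_0>0$, depending only on $k$, such that both bounds are at most one when $t\alpha\le c_0$. This proves (ii) in that case.

Suppose instead that $t\alpha>c_0$. By (A.10) and (A.11), $j(\alpha+x)\asymp T\,xf(x)$ for $0<x<\alpha$, where $T>0$ does not depend on $x$. The pairs with $x\le\alpha/2$ contribute nonnegatively to $\int_0^{2\alpha}j$. Those with $\alpha/8\le x\le\alpha/4$ contribute at least $C^{-1}T\alpha^2f(\alpha/4)$.

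The negative contribution from $x>\alpha/2$ has size at most

$$CT\alpha^2f(\alpha/2)\exp(Ct^2\alpha^2)\le CT\alpha^2f(\alpha/4)\exp\Big(Ct^2\alpha^2-\frac{3d\alpha^2}{32}\Big).$$

Since $t^2\le c_k^2d$, the last exponent is at most $-d\alpha^2/16\le-c_0^2/(16c_k^2)$ when $c_k$ is small. Decreasing $c_k$ once more makes the positive contribution the larger one. This proves (ii), and Lemma A.1 completes the proof. ∎

### A.4. Proofs of Corollaries 4.1 and 4.2

**Proof of Corollary 4.1.** Fix an assignment vector of positive probability with at least $p+1$ patients in each arm. Let $\mathcal E_0$ be the event that this assignment occurs and that all $X_i$ lie in $\mathcal B$. Given $\mathcal E_0$, the design has full rank almost surely, and the law $P_0$ of $S$ is known.

Put $\phi_i=(1,X_i)^T$ and $G_\pm=\sum_{A_i=\pm1}\phi_i\phi_i^T$. The estimator $\hat\theta$ is half the difference of the two within-arm OLS estimators, so

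$$S^{-1}=\tfrac14(G_+^{-1}+G_-^{-1}).$$

Choose a configuration in $\mathcal B^n$ at which $G_+$ and $G_-$ are nonsingular and the arm means $\bar X_+$ and $\bar X_-$ differ. We claim that the differential of $(X_i)\mapsto S^{-1}$ at this configuration maps onto the symmetric matrices.

Let a symmetric matrix $T$ be orthogonal to the range of the differential. Varying one $X_i$ in arm $+$ gives $\delta^TG_+^{-1}TG_+^{-1}\phi_i=0$ for every $\delta$ whose first coordinate is zero. The $\phi_i$ of that arm span $\mathbb R^{p+1}$, so only the top left entry of $G_+^{-1}TG_+^{-1}$ can be nonzero. Hence $T$ is a multiple of $(1,\bar X_+)^T(1,\bar X_+)$. In the same way, it is a multiple of $(1,\bar X_-)^T(1,\bar X_-)$. Since the means differ, $T=0$, and the claim follows.

Let $M$ be the value of $S$ at this configuration. By the submersion theorem and the lower bound on the density, $P_0$ dominates a positive multiple of Lebesgue measure near $M$. So for small $\eta\in(0,1)$ we have $P_0\ge\nu$, where $\nu$ is a positive multiple of Lebesgue measure on $\{S:\|S_M-I\|\le\eta\}$.

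On $\mathcal E_0$, toss a coin with success probability $(d\nu/dP_0)(S)$, and let $\mathcal E$ be the event of success. Given $\mathcal E$, the matrix $S_M$ is uniform on an operator norm ball about $I$. This law is orthogonally invariant and gives no mass to scalar matrices. Theorem 4.1 applies with $k=p+1\geq4$. ∎

**Proof of Corollary 4.2.** Condition on an assignment in $\mathcal E$, with arm sizes $n_\pm$. The centered sum of squares matrices $W_+$ and $W_-$ are independent Wishart matrices with a common scale. We have

$$M=W_++W_-,\qquad S^{-1}=\tfrac14(W_+^{-1}+W_-^{-1}).$$

Given $M$, the matrix $B=M^{-1/2}W_+M^{-1/2}$ has density proportional to

$$(\det B)^{(n_+-p-2)/2}\det(I-B)^{(n_--p-2)/2},\qquad0\prec B\prec I .$$

Hence $S_M=4B(I-B)$ has an orthogonally invariant law and is almost surely nonscalar. Theorem 4.1 applies with $k=p$. ∎

### A.5. Proof of Theorem 4.2

Now $\varsigma\le1$ is a constant and $t/m<1/3$. For $\lambda\le\ell$, (A.3) gives

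$$\lambda r\le t/r,\qquad\lambda^2r^2v\le t^2/m\le t/3.\tag{A.15}$$

Weighting the law $W_k(m,I)$ by $(\det S)^{-1/2}$ gives a finite multiple of $W_k(m-1,I)$. In particular, the moment condition of Lemma A.1 holds. In Step 1 we take $S\sim W_k(m-1,I)$.

*Step 1: factorization of $j$.* Put $s=1/v=S_{\omega\omega}-b^TW^{-1}b$ and $g=W^{-1}b$. Then $s\sim\chi^2_{m-k}$ is independent of $(W,g)$. Moreover, $W\sim W_{k-1}(m-1,I)$ and $g\mid W\sim N(0,W^{-1})$. By (A.7),

$$e^TSe=x^2s+(xg-u)^TW(xg-u).$$

Completing the square gives

$$E\Big[g\exp\Big(-\frac{(xg-u)^TW(xg-u)}2\Big)\Big|W\Big]=\frac{x\,u}{(1+x^2)^{(k+1)/2}}\exp\Big(-\frac{u^TWu}{2(1+x^2)}\Big).$$

Take the first basis vector of $\omega^\perp$ along $u$. Let $W_*\sim W_{k-2}(m-2,I)$ be the Schur complement of $W_{11}$ in $W$. It is independent of $W_{11}$. From the identity $\mathrm{adj}(W+\lambda I)W=(\det W)\,\mathrm{adj}(I+\lambda W^{-1})$ we obtain

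$$u^T\mathrm{adj}(W+\lambda I)Wu=|u|^2\,W_{11}\det(W_*+\lambda I).$$

Put $H(\lambda)=E\det(W_*+\lambda I)$. We conclude that

$$j(r)=x\,w(x)\,E_s\Big[\exp(-x^2s/2)\,r^{k-1}\int_0^{\ell(r,1/s)}H(\lambda)\exp\Big(-\lambda rx-\frac{\lambda^2r^2}{2s}\Big)d\lambda\Big],\tag{A.16}$$

where $w$ is a positive even function. This proves (i).

*Step 2: growth of $H$.* A principal minor of $W_*$ of order $i$ has mean $(m-2)(m-3)\cdots(m-1-i)$. Expanding the determinant in principal minors gives $H(\lambda)=\sum_{i=0}^{k-2}h_i\lambda^i$, where

$$\frac{h_{i+1}}{h_i}=\frac{k-2-i}{(i+1)(m-k+i+1)}\le\frac{k-2}{(i+1)(i+2)} .$$

The quantity $\delta(\lambda)=\lambda H'(\lambda)/H(\lambda)$ is the mean of $i$ under weights proportional to $h_i\lambda^i$. By the last display, the mean of $i(i+1)$ is at most $\lambda(k-2)$. Jensen's inequality gives $\delta(\delta+1)\le\lambda(k-2)$.

For $\lambda\le t$, put $a=\sqrt{\lambda/(3t)}\le1$. Then

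$$\lambda(k-2)=a^2(k-3)(k-2)\le a(k-3)\,[a(k-3)+1].$$

Therefore

$$\delta(\lambda)\le(k-3)\sqrt{\lambda/(3t)} .\tag{A.17}$$

*Step 3: two monotonicity properties.* Define

$$B(r,s)=r^{k-1}\int_0^{\ell(r,1/s)}H(\lambda)\exp\Big(-\frac{\lambda^2r^2}{2s}\Big)d\lambda .$$

Substitute $\lambda=\tau\ell$ and differentiate. Write $q=\ell/t\in(0,1)$, and note that $2(1-q)\sqrt{q/3}\le4/9$. By (A.4), (A.15) and (A.17),

$$\frac{\partial\log B}{\partial\log r}\ge k-1-2(1-q)\big[1+(k-3)\sqrt{q/3}\big]-\frac t3\ge\frac59(k-3)-\frac t3=\frac{4t}3,\tag{A.18}$$

$$\frac{\partial\log B}{\partial\log s}\le\frac12\Big(1+\frac{k-3}{\sqrt3}+\frac t3\Big)\le\frac k2 .\tag{A.19}$$

*Step 4: pairing.* Let $0<x<\alpha$ and $L=\log[(\alpha+x)/(\alpha-x)]$. By (A.18),

$$B(\alpha-x,s)\le\exp(-4tL/3)\,B(\alpha+x,s).$$

Also $x/(\alpha+x)+x/(\alpha-x)=\sinh L$. Hence (A.15) and (A.16) give

$$\frac{|j(\alpha-x)|}{j(\alpha+x)}\le\exp\Big(t\sinh L-\frac{4tL}3\Big).$$

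For $L\le5/4$ this is at most one, because $\sinh$ is convex on $[0,\infty)$ and $\sinh(5/4)<5/3$.

Now let $L>5/4$. By (A.15), $\lambda rx\le t/2$ at $r=\alpha+x$, and $\lambda rx\le tx\sqrt{s/m}$ at $r=\alpha-x$. Thus

$$\frac{|j(\alpha-x)|}{j(\alpha+x)}\le\exp\Big(\frac t2-\frac{4tL}3\Big)\,E^*\exp\big(tx\sqrt{s/m}\big).$$

Under $E^*$, the density of $s$ is proportional to

$$\big[s^{-k/2}B(\alpha+x,s)\big]\,s^{m/2-1}\exp\big(-(1+x^2)s/2\big).$$

The bracket is nonincreasing by (A.19). So under $E^*$, the variable $(1+x^2)s$ is stochastically at most $\chi^2_m$.

The norm of a standard normal vector in $\mathbb R^m$ is 1-Lipschitz and has mean at most $\sqrt m$. Gaussian concentration therefore gives

$$E^*\exp\big(tx\sqrt{s/m}\big)\le E\exp\big(t\sqrt{\chi_m^2/m}\big)\le\exp\Big(t+\frac{t^2}{2m}\Big)\le\exp(7t/6).$$

The ratio is then at most $\exp(5t/3-4tL/3)<1$. This proves (ii), and Lemma A.1 completes the proof. ∎

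### A.6. Proof of Corollary 4.3

The error $\hat\theta-\theta$ is spherically symmetric. Its squared norm is distributed as a ratio $\chi^2_k/\chi^2_{n-k}$ of independent variables. This ratio tends in probability to $\gamma/(1-\gamma)$, or to infinity if $\gamma=1$. The first limit follows.

Write $S\hat\theta=S\theta+S^{1/2}\zeta$, with $\zeta$ standard normal and independent of $S$. The empirical spectral law of $S/n$ converges weakly in probability to $F_\gamma$ [15]. By invariance, we may take the coordinates of $\theta$ in an eigenbasis of $S$ to be uniform on a sphere and independent of the eigenvalues. For fixed $\xi>0$, Chebyshev's inequality then gives, in probability,

$$\theta^T\hat\theta_{n\xi}\to\rho^2a_1(\xi),\qquad|\hat\theta_{n\xi}|^2\to a_2(\xi),\qquad\frac{\mathrm{RSS}(\hat\theta_{n\xi})-\mathrm{RSS}(\hat\theta)}n\to\xi^2a_3(\xi).$$

So the left side of (4.2) at $\lambda=n\xi$, divided by $n$, tends to

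$$\xi(1+a_2(\xi))+3\xi^2a_3(\xi)/\gamma .$$

This limit is continuous, and it equals $\xi$ plus a nondecreasing function. It tends to zero as $\xi\to0$, because $F_\gamma$ has no atom at zero. Since $t/n\to\gamma/3$, we get $\Lambda/n\to\xi_*$ in probability.

Finally, $|dc(\hat\theta_\lambda)/d\lambda|\le1/\lambda$. Hence $c(\tilde\theta)-c(\hat\theta_{n\xi_*})\to0$ in probability, which gives the second limit. ∎

### A.7. Proofs of Theorem 4.3 and Corollary 4.4

Take $\sigma=1$. By dominated convergence, the mean payoff of any procedure is continuous in the coefficients.

**Proof of Theorem 4.3(a).** Give $(\beta,\theta)$ a centered normal prior whose covariance equals that of its OLS estimator. The posterior mean of $\theta$ is $\hat\theta/2$, so the OLS decision is Bayes. The prior has full support, and admissibility follows from continuity. ∎

**Proof of Theorem 4.3(b).** We use Blyth's method [3] with an energy bound of the kind used in [4, 8].

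A procedure that ignores the main effects is a function of the design, $\hat\theta$, the residuals and its own randomization. Given the design, the residuals are independent of $\hat\theta$ and have a law free of $(\beta,\theta)$. They may therefore be counted as randomization. Let $\Delta(\theta)$ be the mean Value of the procedure minus that of OLS, and suppose $\Delta\ge0$.

Let $g\ge0$ be Lipschitz with compact support. Let $\mathcal I(g)$ be the supremum, over affine hyperplanes, of the integral of $|\nabla g|^2$ on the hyperplane. We show that

$$\int g^2\Delta\,d\theta\le4\,\mathcal I(g)\,E\|\Omega\|^2\,E_\mu|\phi(X)|.\tag{A.20}$$

Fix the design and a patient with $\phi\ne0$. Put $v=\phi^T\Omega\phi$, $w=\Omega\phi/v$ and $T=\phi^T\hat\theta$. Pair the parameter values

$$\theta_\pm=\eta\pm\psi w,\qquad\eta\perp\phi,\quad\psi>0 .$$

In these coordinates $d\theta=d\eta\,d\psi/|\phi|$. Under $\theta_\pm$ we have $T\sim N(\pm\psi,v)$. The vector $\hat\theta-Tw$ is independent of $T$ and has the same law under both values. So the conditional probability $\pi(T)$ that the procedure assigns treatment $1$ is the same under both.

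Write $g_\pm=g(\theta_\pm)$. The contribution of this pair to $\int g^2\Delta$ is

$$\frac{2\psi\exp(-\psi^2/2v)}{\sqrt{2\pi v}}\int\big[\pi(T)-1_{T>0}\big]\big[g_+^2\exp(T\psi/v)-g_-^2\exp(-T\psi/v)\big]\exp(-T^2/2v)\,dT .$$

Suppose $g_+\ge g_-$; the other case is symmetric. The integrand is nonpositive for $T>0$. The integral over $T<0$ is at most

$$\int_0^\infty\big[g_+^2\exp(-z\psi/v)-g_-^2\exp(z\psi/v)\big]_+dz=\frac v\psi(g_+-g_-)^2 .$$

By the Cauchy–Schwarz inequality along the segment from $\theta_-$ to $\theta_+$,

$$\int(g_+-g_-)^2d\eta\le4\psi^2|w|^2\,\mathcal I(g).$$

Integrating over $\psi$ gives the bound $4v^2|w|^2\mathcal I(g)/|\phi|\le4\|\Omega\|^2|\phi|\,\mathcal I(g)$. Averaging over the design and the patient proves (A.20).

Now take $g_\rho(\theta)=(1-\log_+|\theta|/\log\rho)_+$. Hyperplanes have dimension at most two, so $\mathcal I(g_\rho)=O(1/\log\rho)$. Also $g_\rho\uparrow1$ as $\rho\to\infty$. Hence $\int\Delta\,d\theta=0$, and $\Delta\equiv0$ by continuity. ∎

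**Proof of Corollary 4.4.** For $p\ge3$, apply Corollary 4.1. For $p\le2$, it suffices to check the moment condition of Theorem 4.3(b).

Take $p+1$ of the vectors $\phi_i=(1,X_i)^T$. Because the support is bounded, a unit normal to the span of any $p$ of them has its last $p$ coordinates bounded away from zero in norm. Because the density is also bounded, the remaining vector lies within distance $\epsilon$ of that span with probability $O(\epsilon)$.

The smallest singular value of the block is at least $(p+1)^{-1/2}$ times the least of these distances. So the Gram matrix of the block has smallest eigenvalue below $\epsilon$ with probability $O(\epsilon^{1/2})$. Each arm contains five independent blocks, and therefore

$$P(\lambda_{\min}(G_\pm)\le\epsilon)=O(\epsilon^{5/2}).$$

Since $S^{-1}=(G_+^{-1}+G_-^{-1})/4$, it follows that $E\|S^{-1}\|^2<\infty$. ∎
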